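\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Eopt}{\mathcal E_{\mathrm{opt}}}
\newcommand{\WF}{W_{\mathrm{FFN}}}
\newcommand{\DF}{D_{\mathrm{FFN}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sharp Rates for Weighted In-Context Regression\\ with Heavy-Tailed Weights}
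\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample weights in missing-data analysis and causal inference are inverse probabilities, and they are often heavy-tailed. Xia, He, Kong, and Lin recently proved that a pretrained Transformer with weighted attention is minimax optimal for weighted regression when the weights are bounded and the covariate density is bounded above and below. We replace these conditions by a conditional moment of order $1+\alpha$ on the weights, where $0<\alpha\le1$. With $n$ context observations, $d$ covariates, and smoothness $s$, the pretrained Transformer attains the rate $n^{-2s/(s+d+s/\alpha)}$, and no estimator does better. For $\alpha=1$, the covariate distribution is arbitrary. For $\alpha<1$, one covariate must have a bounded density, and we show that weighted attention can be suboptimal without this condition. We also determine the cost of normalizing the pretraining loss over $m$ queries. It is of exact order $m^{-2\alpha}$, which for bounded weights replaces the earlier $m^{-1}$ by $m^{-2}$. The network needs only $O(\log\log n)$ blocks of fixed size. If its parameters are polynomially bounded, fewer than $n$ pretraining tasks suffice for large $n$.
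\end{abstract}

\section{Introduction}
\label{sec:intro}

Weighted regression uses observations from one population to predict in another. The weights that connect the two populations are usually reciprocals of probabilities, so a few of them can be very large. Two standard applications, which also motivate \citet{xia2026}, show how this happens.

\begin{example}[Missing data]
\label{ex:missing}
A record is complete with probability $\pi_S$, and each complete record receives the weight $1/\pi_S$. Suppose that small responses tend to go unreported, with $Y\in[-1,1]$ and $\pi_S=|Y|^a$. If $Y$ has a density bounded away from zero, the weights are unbounded for every $a>0$ and have infinite variance for $a\ge1$.
\end{example}

\begin{example}[Treatment effects]
\label{ex:causal}
The conditional effect of a binary treatment $A$ can be estimated by regressing a modified outcome on the covariates with weights $1/\pi_A(X)$, where $\pi_a$ is the propensity score. These weights are bounded only if both treatments have probability bounded away from zero throughout the population.
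\end{example}

\citet{xia2026} adapt tabular foundation models to such problems. They multiply each attention coefficient by a sample weight, and they pretrain on $M$ tasks with a loss that is normalized by the total weight of $m$ queries. For a Transformer with $L$ blocks of fixed size, their Theorem~3.1 gives an excess risk of order
\begin{equation}\label{eq:old}
 n^{-2s/(2s+d)}+e^{-L/C}+L^2n^2\sqrt{\frac{\log M}{M}}+\frac1m ,
\end{equation}
apart from optimization error and task shift. It assumes bounded weights, a conditional mean weight bounded below, and a covariate density bounded above and below. It therefore does not cover the large weights in the two examples. Nor is it clear that the architecture can handle them. The usual remedy is to truncate large weights, but the network never receives a weight as an input feature. It only sees averages in which the weights have already been applied.

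In this paper, we extend and sharpen this theorem while keeping its attention mechanism and its loss. We make three contributions.

First, we obtain the minimax rate under a moment condition on the weights. If their conditional moment of order $1+\alpha$ has scale $\Lambda$, the pretrained Transformer attains the rate $(\Lambda/n)^{2s/(s+d+s/\alpha)}$, which is optimal in both $n$ and $\Lambda$ with no logarithmic loss. No lower bound on the covariate density or on the conditional mean weight is needed. For $\alpha<1$, the proof constructs a network that recovers individual weights from attention averages and then truncates them.

Second, we show that the normalized loss costs $(\Lambda/m)^{2\alpha}$ and prove a matching lower bound. Under the assumptions of \citet{xia2026}, the last term of \eqref{eq:old} becomes $m^{-2}$. The number of queries needed for the minimax rate is then of exact order $n^{s/(2s+d)}$, the square root of their requirement.

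Third, we reduce the depth and the number of pretraining tasks. The second term of \eqref{eq:old} becomes doubly exponential in $L$, and the third is replaced by its square. With polynomially bounded parameters, the dependence of the third term on $n$ becomes logarithmic.

\subsection{Related work}

Minimax rates for unweighted in-context regression were obtained by \citet{kim2024} through basis expansions and by \citet{shen2025}, who use softmax attention as a Gaussian kernel smoother. The closest unweighted result is that of \citet{ching2026}. Their linear-attention Transformer implements a local polynomial estimator and attains the H\"older rate with $O(\log n)$ blocks and about $n^{2s/(2s+d)}\log^3n$ tasks. Later work treats mixtures of manifolds \citep{seo2026} and spatially varying smoothness \citep{anato2026}. These papers place structural conditions on the covariate distribution and do not consider sample weights.

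Several of our tools come from classical statistics. Regression rates that hold for every design go back to \citet{gyorfi2002}. We use the leave-one-out argument of \citet{forster2002} in the form given by \citet{mourtada2021}, and we extend it to weights that depend on the response. \citet{yang2023} apply the Forster--Warmuth estimator to pseudo-outcomes in missing-data and causal problems. Truncation of weights is well established \citep{ionides2008,mawang2020,ma2023}, and \citet{dorn2025} studies nonparametric regression under weak overlap. Our exponent is the one familiar from noise with $1+\alpha$ moments; see \citet{devroye2016} for means and \citet{baraud2025} and \citet{li2026} for regression. The order $1/m$ of the bias of a self-normalized average is also classical \citep{agapiou2017}. To our knowledge, the effects of heavy tails on weighted attention, and the exact effect of self-normalization on pretraining, have not been determined before.

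\subsection{Outline}

Section~\ref{sec:method} defines the tasks, the network, and the loss. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the supplementary material that follows.

\section{Methodology}
\label{sec:method}

We work in the framework of \citet{xia2026}, with no upper bound on the weights.

\subsection{Weighted tasks}

A task law $P$ is the distribution of a triple $(X,Y,W)$ with
\[
 X\in[0,1]^d,\qquad |Y|\le B_Y,\qquad W>0,\qquad \E_PW<\infty ,
\]
where $B_Y\ge1$. Write $\bar W=W/\E_PW$, and let $Q_P$ be the weighted law, defined by $dQ_P=\bar W\,dP$. In Example~\ref{ex:missing}, $P$ describes the complete records and $Q_P$ describes the full population. The target is
\[
 m_P(x)=\frac{\E_P(WY\mid X=x)}{\E_P(W\mid X=x)} .
\]
A predictor $f$ receives a context $\Dd_n=(X_i,Y_i,W_i)_{i=1}^n$ of independent draws from $P$ and a query covariate. Its excess weighted risk on the task is
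\[
 \Ex_P(f)=\E\int\{f(\Dd_n,x)-m_P(x)\}^2\,dQ_P(x).
\]

\subsection{Model architecture}

One affine map sends each $(X_i,Y_i)$ to a token $u_i\in\R^{d_k}$, and another sends the query covariate to $u_{n+1}$. Each of $L$ blocks then updates all tokens, first by weighted attention,
\begin{equation}\label{eq:attention}
 u_j\leftarrow u_j+
 \frac{\sum_{i=1}^nW_i\exp\{(B_Ku_i)^\top B_Qu_j/\sqrt{d_k}\}\,B_Vu_i}
      {\sum_{i=1}^nW_i\exp\{(B_Ku_i)^\top B_Qu_j/\sqrt{d_k}\}},
\end{equation}
and next by $u_j\leftarrow u_j+\mathrm{FFN}(u_j)$. The matrices $B_Q,B_K,B_V$ are $d_k\times d_k$. The feed-forward network (FFN) has $\DF\ge1$ hidden layers of width $\WF$ and the GELU activation $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. Each block has its own parameters. The output is an affine function of $u_{n+1}$, clipped to $[-B_Y,B_Y]$. The sample weights enter only through \eqref{eq:attention}.

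This is the network described in the main text of \citet{xia2026}, written with the usual residual connections; we have not had access to their supplement. Let $\Ff$ be the class of these networks with all parameters in $[-B,B]$. We allow $B=\infty$, which means that the parameters are unrestricted.

\subsection{Training objective}

Pretraining task $t$ has a context $\Dd^{(t)}$ of size $n$ and $m$ queries $(X^Q_{tj},Y^Q_{tj},W^Q_{tj})$. The pretraining loss is
\begin{equation}\label{eq:loss}
 \widehat{\mathcal R}(f)=\frac1M\sum_{t=1}^M
 \frac{\sum_{j=1}^mW^Q_{tj}\{f(\Dd^{(t)},X^Q_{tj})-Y^Q_{tj}\}^2}{\sum_{j=1}^mW^Q_{tj}} .
\end{equation}
The pretrained network $\widehat f_M\in\Ff$ may be produced by any algorithm. Its optimization error is $\Eopt=\widehat{\mathcal R}(\widehat f_M)-\inf_{f\in\Ff}\widehat{\mathcal R}(f)$.

\section{Theoretical properties}
\label{sec:theory}

Let $\Pi^{\mathrm{train}}$ and $\Pi^{\mathrm{eval}}$ be distributions over task laws, and let $\Ex^{\mathrm{train}}(f)$ and $\Ex^{\mathrm{eval}}(f)$ be the corresponding averages of $\Ex_P(f)$. The quantity $\Ex^{\mathrm{eval}}(\widehat f_M)$ is the excess risk studied by \citet{xia2026}. Assumptions~1, 4, and 5 below are theirs. Assumptions~2 and 3 replace their conditions on the weights and the design.

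\medskip\noindent
\textbf{Assumption 1:} The laws of the $M$ pretraining tasks are independent draws from $\Pi^{\mathrm{train}}$. Given these laws, all observations are independent, and each follows the law of its task. The evaluation task is generated independently from $\Pi^{\mathrm{eval}}$.

\smallskip\noindent
\textbf{Assumption 2:} There are $\alpha\in(0,1]$ and $\Lambda\ge1$ such that every task law satisfies
\[
 \E_P(\bar W^{1+\alpha}\mid X)\le\Lambda^\alpha\,\E_P(\bar W\mid X)\quad\text{almost surely.}
\]

\noindent
\textbf{Assumption 3:} If $\alpha<1$, the first coordinate of $X$ has a density bounded by $B_p\ge1$ under every $Q_P$. If $\alpha=1$, nothing is assumed.

\smallskip\noindent
\textbf{Assumption 4:} Let $s>0$, $B_m\ge1$, and $k=\lceil s\rceil-1$. The partial derivatives of every $m_P$ of orders $0,\ldots,k$ are continuous on $[0,1]^d$ and bounded by $B_m$. Those of order $k$ satisfy $|\partial^\nu m_P(x)-\partial^\nu m_P(x')|\le B_m\norm{x-x'}^{s-k}$.

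\smallskip\noindent
\textbf{Assumption 5:} For some $\kappa\ge1$, $\Pi^{\mathrm{eval}}\le\kappa\,\Pi^{\mathrm{train}}$ as measures.

\medskip
The conditions $W\le B_W$ and $\E_P(W\mid X)\ge B_a^{-1}$ of \citet{xia2026} imply Assumptions~2 and 3 with $\alpha=1$ and $\Lambda=B_WB_a$. In Example~\ref{ex:missing}, if $Y$ has a bounded conditional density given $X$, Assumption~2 holds for every $\alpha\in(0,1]$ with $\alpha<1/a$. In Example~\ref{ex:causal}, it holds with $\alpha=1$ and $\Lambda=\sup_x[4\pi_1(x)\{1-\pi_1(x)\}]^{-1}$ whenever this is finite. Our constants do not depend on $\Lambda$, so it may grow with $n$.

Put $r_s=\max(1,k)$ and $\bar d=\WF+d_k$, and define
\begin{align*}
 \rho_n&=(\Lambda/n)^{2s/(s+d+s/\alpha)},\\
 \Cc&=\min\bigl\{L^3\DF^2\bar d^{\,2}\log(B\bar dM),\ L^4\DF^4\bar d^{\,6}(n+1)^4\log(2M)\bigr\}.
\end{align*}
Our main result is the following.

\begin{theorem}\label{thm:main}
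Under Assumptions~1--5, there are a constant $C_1$, determined by $d$, and a constant $C_2$, determined by $d,s,\alpha,B_Y,B_m$ and, if $\alpha<1$, by $B_p$, with the following property. Let $d_k\ge C_1r_s^d$, $\WF\ge6$, and $(nd_k)^{C_2}\le B\le\infty$. For all $n,m,M,L\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \Ex^{\mathrm{eval}}(\widehat f_M)\le\kappa C_2\left\{\rho_n+\exp\bigl(-e^{L/C_2}\bigr)
 +\frac{\Cc+\log(2/\delta)}M+\Bigl(\frac\Lambda m\Bigr)^{2\alpha}+\Eopt\right\}.
\end{equation}
\end{theorem}

The first term is the error of estimating $m_P$ from the context. For $\alpha=1$, it is the rate of \citet{stone1982} at the effective sample size $n/\Lambda$, and it holds for every covariate distribution, including discrete and singular ones. The proof compares $\widehat f_M$ with a network that fits a weighted local polynomial around a point slightly shifted from the query. Averaging over the shift turns the error at one point into a local prediction error, which can be bounded without any condition on the design. For $\alpha<1$, the comparison network first truncates the weights. To find its own weight, a token attends to itself and to a reference group whose total weight has already been computed.

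The second term is the error of carrying out this computation in $L$ blocks. Division is the only operation whose depth grows with the required accuracy, and accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ blocks.

The third term comes from using finitely many tasks. Even for $B=\infty$, it is at most the square of the corresponding term of \citet{xia2026}, up to a constant. The fourth term comes from the denominator in \eqref{eq:loss}. Normalization discounts the heaviest queries and thereby moves the target of pretraining by about $(\Lambda/m)^\alpha$. The risk pays the square of this displacement. Since the excess risk never exceeds $4B_Y^2$, Theorem~\ref{thm:main} implies the bound of \citet{xia2026} up to constants.

Balancing the terms gives sufficient resources for the rate $\rho_n$.

\begin{corollary}[Minimax rate]\label{cor:rate}
Under Assumptions~1--5 with $\Lambda\le n$, take $\DF=1$, $\WF=6$, $d_k=\lceil C_1r_s^d\rceil$, $L=\lceil C_2\log\log(n+2)\rceil$, and $B=(nd_k)^{C_2}$. If
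\[
 m\ge\Lambda\rho_n^{-1/(2\alpha)},\qquad M\ge\rho_n^{-1}L^3\log(n+1),\qquad \Eopt=O_p(\rho_n),
\]
then $\Ex^{\mathrm{eval}}(\widehat f_M)=O_p(\rho_n)$. For $B=\infty$, the same holds if $M\ge\rho_n^{-1}L^4(n+1)^4\log(n+1)$.
\end{corollary}

The threshold for $m$ is at most $n$, however heavy the tails are. Table~\ref{tab:compare} compares the requirements in the settings covered by earlier work.

\begin{table}[htbp]
\centering\small
\caption{Orders of the resources that suffice for the rate $n^{-\beta}$, where $\beta=2s/(2s+d)$. The last two rows take $\alpha=1$ and $\Lambda$ fixed. \citet{ching2026} have no weights and hence no normalization error.}
\label{tab:compare}
\begin{tabular}{@{}lllll@{}}
\toprule
 & Design & $L$ & $m$ & $M$\\
\midrule
\citet{ching2026} & density $\asymp1$ & $\log n$ & -- & $n^\beta\log^3n$\\
\citet{xia2026} & density $\asymp1$ & $\log n$ & $n^\beta$ & $n^{4+2\beta}\log^5n$\\
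Ours, $B=\infty$ & arbitrary & $\log\log n$ & $n^{\beta/2}$ & $n^{4+\beta}\log n\,(\log\log n)^4$\\
Ours, polynomial $B$ & arbitrary & $\log\log n$ & $n^{\beta/2}$ & $n^\beta\log n\,(\log\log n)^3$\\
\bottomrule
\end{tabular}
\end{table}

Assumption~2 is uniform over covariate values. When the weighted design is regular, an unconditional second moment is enough. This moment is the design effect of \citet{kish1965}.

\begin{theorem}\label{thm:marginal}
Replace Assumptions~2 and 3 by the following: for every task law, $\E_P\bar W^2\le\Lambda$, and $X$ has a density between $B_p^{-1}$ and $B_p$ on $[0,1]^d$ under $Q_P$. Then Theorem~\ref{thm:main} holds with $\alpha=1$, with $\Lambda/m$ as the fourth term of \eqref{eq:main}, and with $C_2$ also depending on $B_p$.
\end{theorem}

In Example~\ref{ex:causal}, the propensity score may thus approach zero or one, provided that $1/\{\pi_1(1-\pi_1)\}$ is integrable. We turn next to lower bounds.

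\begin{theorem}\label{thm:lower}
There are constants $c,C>0$, determined by $d,s,\alpha,B_Y$, such that the following statements hold with $\Pi^{\mathrm{train}}=\Pi^{\mathrm{eval}}=\Pi$.
\begin{enumerate}
\item[(a)] If $2\le\Lambda\le n$, there is a $\Pi$ satisfying Assumptions~2--4, with $X$ uniform under both $P$ and $Q_P$, such that $\Ex^{\mathrm{eval}}(f)\ge c\rho_n$ for every measurable predictor $f$.
\item[(b)] If $2\le\Lambda\le m$, there is a point mass $\Pi$ satisfying Assumptions~2--4 such that, for every class $\Ff$ with $B\ge1$, with probability at least $1-\delta$,
\[
 \Ex^{\mathrm{eval}}(\widehat f_M)\ge c\Bigl(\frac\Lambda m\Bigr)^{2\alpha}-C\left\{\frac{\Cc+\log(2/\delta)}M+\Eopt\right\}.
\]
There is also one task law, with $X$ uniform, $W\in\{1,2\}$, and $m_P$ constant, for which this inequality holds for all $m\ge1$ with $cm^{-2}$ as its first term.
\item[(c)] If $n\ge8$ and $2\le\Lambda\le n$, there is a $\Pi$ satisfying Assumptions~2 and 4, with $X$ constant, such that $\Ex^{\mathrm{eval}}(f)\ge c(\Lambda/n)^\alpha$ for every network $f$ of any size.
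\end{enumerate}
\end{theorem}

Part~(a) shows that $\rho_n$ is the minimax rate in both Theorem~\ref{thm:main} and Theorem~\ref{thm:marginal}, even for a predictor that knows $\Pi$. Part~(b) shows that the fourth term of \eqref{eq:main} persists with unlimited pretraining and exact optimization. In particular, under the assumptions of \citet{xia2026}, a guarantee of the minimax rate requires $m$ to be at least of order $n^{s/(2s+d)}$.

Part~(c) explains Assumption~3. When $\alpha<s/(s+d)$, the rate $(\Lambda/n)^\alpha$ is slower than $\rho_n$, so the assumption cannot be deleted. Our upper bound uses it only to recover the individual weights, and an estimator that is given those weights attains $\rho_n$ without it. The gap is therefore caused by weighted attention, which cannot distinguish one heavy observation from many light copies of it.

\section{Discussion}
\label{sec:discussion}

Weighted attention and the normalized loss remain minimax optimal for unbounded weights, including weights of infinite variance. Heavy tails affect the two components differently. The loss needs more queries per task, while attention needs observations that it can tell apart.

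Several questions remain. Our upper bounds concern approximate minimizers of the pretraining loss. They do not show that gradient methods find one, or that a trained network uses our construction. We prove optimality of the first and fourth terms of \eqref{eq:main} only, and we do not prove that the term $\Lambda/m$ in Theorem~\ref{thm:marginal} is sharp. We also leave open the rate under an unconditional moment of order below two, whether Assumption~3 is needed for $s/(s+d)\le\alpha<1$, and the extension to classification with cross-entropy loss.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary material\end{center}

The network and the loss are unchanged when all weights of a task are multiplied by a constant, so we take $\E_PW=1$. By rescaling the responses, we also take $B_Y=1$; this changes the embedding and output parameters only by constant factors. We write $Q$ for $Q_P$ and $\clip$ for clipping to $[-1,1]$. Unless stated otherwise, constants $c,C,h_0>0$ depend only on the quantities that determine $C_2$.

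\section{Computing with weighted Transformers}

A \emph{program} acts on $n+1$ tokens. Each token has $d_0$ real registers, with initial values in $[-1,1]$. Given $R\ge16$, the following operations are allowed, each applied to all tokens at once:
\begin{enumerate}
\item[(i)] overwrite a register by a polynomial in the registers of the same token, with coefficients in $[-R,R]$;
\item[(ii)] overwrite a register $t$ by $t_+=\max(t,0)$;
\item[(iii)] overwrite a register $t$ by $1/\min\{R,\max(t,1/R)\}$;
\item[(iv)] perform a weighted attention update with logits $u_i^\top Au_j$ and values $Vu_i$, where $A$ and $V$ have entries in $[-R,R]$.
\end{enumerate}

\begin{lemma}\label{lem:simulate}
Consider a program with at most $J_0$ operations and polynomials of degree at most $J_0$. There is $C=C(J_0,d_0)$ such that, if $d_k\ge d_0+2$, $\WF\ge6$, $L\ge C\log\log R$, and $B\ge\sqrt{d_k}R^C$, then $L$ blocks reproduce its final registers to within $1/R$, uniformly over $n$, the weights, and the initial values.
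\end{lemma}

\begin{proof}
On a region where all registers are $R^{O(1)}$, every operation has outputs of size $R^{O(1)}$ and is $R^{O(1)}$-Lipschitz in the maximum norm over tokens and registers. For (iv), this is uniform in $n$ and the weights, because changing all logits by at most $\epsilon$ changes the attention probabilities by at most $2\epsilon$ in $\ell_1$. It thus suffices to implement each operation on such a region with error $R^{-a}$, for an arbitrary constant $a$. We use two extra coordinates as scratch registers. Unused blocks have zero parameters and act as the identity.

Operation (iv) is exact with $B_K=I$, $B_Q=\sqrt{d_k}A$, $B_V=V$, and a zero FFN. For the others we set $B_V=0$ and use the standard relations
\begin{gather*}
 \sigma(t)-\sigma(-t)=t,\qquad |\epsilon\sigma(t/\epsilon)-t_+|\le\epsilon,\\
 \bigl|\sqrt{\pi/2}\,\epsilon^{-2}\{\sigma(\epsilon t)+\sigma(-\epsilon t)\}-t^2\bigr|\le\epsilon^2t^4 ;
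\end{gather*}
see \citet{hoo2026} for a similar use of them. Let $l_1,l_2,l_3$ be affine functions of the token with coefficients $R^{O(1)}$. Since $4l_1l_2=(l_1+l_2)^2-(l_1-l_2)^2$, six neurons overwrite a register by $l_1l_2+l_3$ or by $\pm(l_1)_++l_3$, to any accuracy $R^{-a}$ and with parameters $R^{O(1)}$. Affine updates, including the clearing of a register, are exact. Further hidden layers pass the increment on exactly with two neurons. This gives (ii). It also gives (i): form each monomial in one scratch register and accumulate the sum in the other.

For (iii), clamp $t$ to $[1/R,R]$ using two positive parts, and set $v=t/R\in[R^{-2},1]$ and $y=R^{-2}$. For $r\ge1$, consider the step
\[
 (v,y)\leftarrow\{1+r(1-rv)_+\}\,(v,y),
\]
which takes three blocks and preserves $y/v=1/(Rt)\le1$. It maps $v\in[r^{-2},1]$ into $[r^{-1},1]$. Indeed, it fixes $v\ge1/r$. On $[r^{-2},r^{-1}]$, the new value $v(1+r-r^2v)$ is concave, equals $1/r$ at both endpoints, and is at most $(1+1/r)^2/4\le1$.

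Apply the step with $r=R,R^{1/2},R^{1/4},\ldots$. After $O(\log\log R)$ steps, $v\in[1/2,1]$. Continue with $r=1$, which is the iteration of \citet{goldschmidt1964} and replaces $1-v$ by $(1-v)^2$. After $O(\log\log R)$ more steps, $Ry$ is within $R^{-a}$ of $1/t$. The exact iterates lie in $[0,1]^2$, and each step is $Cr^2$-Lipschitz on $[-1,2]^2$. The product of these constants is at most $C^{O(\log\log R)}R^4=R^{O(1)}$. Polynomial accuracy in each block therefore suffices.
\end{proof}

\section{Weighted local polynomial fits}

Let $\phi(x)=(x^\nu)_{|\nu|\le k}\in\R^p$, where $p=\binom{k+d}d$. The first inequality below follows the proof of Theorem~1 of \citet{mourtada2021}. The second accommodates weights that depend on the response.

\begin{lemma}\label{lem:loo}
Let $(X_i,Y_i,U_i)_{i=0}^n$ be independent and identically distributed, with $X_i\in[0,1]^d$, $|Y_i|\le1$, $U_i\ge0$, and $\E U_i<\infty$. Let $\lambda>0$, write $\phi_i=\phi(X_i)$, and define
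\begin{gather*}
 G_i=\lambda I+\sum_{j\ne i}U_j\phi_j\phi_j^\top,\qquad
 \hat y_i=\phi_i^\top G_i^{-1}\sum_{j\ne i}U_j\phi_jY_j,\\
 \ell_i=\phi_i^\top G_i^{-1}\phi_i,\qquad \gamma_i=\frac{U_i\ell_i}{1+U_i\ell_i}.
\end{gather*}
For every $\theta\in\R^p$,
\[
 \E\{U_0(\clip\hat y_0-Y_0)^2\}\le\E\{U_0(\theta^\top\phi_0-Y_0)^2\}+\frac{\lambda\norm\theta^2}{n+1}+8\E(U_0\gamma_0).
\]
If $\E(U_0^2\mid X_0)\le v\E(U_0\mid X_0)$, then $\E(U_0\gamma_0)\le vp/(n+1)$.
\end{lemma}

\begin{proof}
Let $\tilde y_i$ be the fitted values of the weighted ridge regression on all $n+1$ points, and let $G=G_i+U_i\phi_i\phi_i^\top$. The Sherman--Morrison formula gives $\gamma_i=U_i\phi_i^\top G^{-1}\phi_i$ and $\tilde y_i-Y_i=(1-\gamma_i)(\hat y_i-Y_i)$. With $e_i=|\clip\hat y_i-Y_i|\le\min(2,|\hat y_i-Y_i|)$, we get
\[
 (\tilde y_i-Y_i)^2\ge(1-2\gamma_i)e_i^2\ge e_i^2-8\gamma_i .
\]
By optimality of the ridge fit, $\sum_iU_i(\tilde y_i-Y_i)^2\le\sum_iU_i(\theta^\top\phi_i-Y_i)^2+\lambda\norm\theta^2$. Taking expectations and using exchangeability proves the first claim.

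For all $u,\ell\ge0$, we have $(u-v)/(1+u\ell)\le(u-v)/(1+v\ell)$, as one sees by considering the sign of $u-v$. Hence
\[
 (U_0-v)\gamma_0\le\frac{\ell_0}{1+v\ell_0}\,(U_0^2-vU_0).
\]
The right side has nonpositive expectation given $X_0$ and the other observations. So $\E(U_0\gamma_0)\le v\E\gamma_0$. Finally, $\sum_i\gamma_i=\operatorname{tr}\{G^{-1}(G-\lambda I)\}\le p$, and exchangeability gives $\E\gamma_0\le p/(n+1)$.
\end{proof}

For the rest of this section and the next, fix a bandwidth $h$ with
\begin{equation}\label{eq:h}
 0<h\le h_0,\qquad \Lambda\le nh^{s+d+s/\alpha},
\end{equation}
where $h_0$ is sufficiently small, and put $\tau_0=nh^{s+d}$. For $\tau\ge\tau_0/2$, we have $(\Lambda/\tau)^\alpha\le2h^s\le1/4$. Since $(W-\tau)_+\le\tau^{-\alpha}W^{1+\alpha}$ and $(W\wedge\tau)^2\le\tau^{1-\alpha}W^{1+\alpha}$, Assumption~2 gives
\begin{equation}\label{eq:trunc}
 \E\{(W-\tau)_+\mid X\}\le2h^s\E(W\mid X),\quad
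 \E\{(W\wedge\tau)^2\mid X\}\le2\tau h^s\E(W\mid X).
\end{equation}
For a center $z\in\mathcal Z=[0,1+h]^d$, let $K_z(x)=\exp(-\norm{x-z}^2/h^2)$ and $U_i=(W_i\wedge\tau)K_z(X_i)$. Define the local fit
\[
 g_{z,\tau,\lambda}(x)=\clip\Bigl\{\phi(x)^\top\Bigl(\lambda I+\sum_{i=1}^nU_i\phi_i\phi_i^\top\Bigr)^{-1}\sum_{i=1}^nU_i\phi_iY_i\Bigr\}.
\]

\begin{lemma}\label{lem:local}
Let Assumptions~2 and 4 hold and $0<\lambda\le nh^{2s+d}$. Suppose that $\tau\in[\tau_0/2,4\tau_0]$, or that $\tau=\infty$ and $\alpha=1$. Then
\[
 \int_{\mathcal Z}\E\int K_z\,(g_{z,\tau,\lambda}-m_P)^2\,dQ\,dz\le Ch^{2s+d}.
\]
\end{lemma}

\begin{proof}
Let $m_\tau(X)=\E\{(W\wedge\tau)Y\mid X\}/\E(W\wedge\tau\mid X)$. From \eqref{eq:trunc} and $\E[W\{Y-m_P(X)\}\mid X]=0$, we obtain $|m_\tau-m_P|\le6h^s$ and
\[
 \tfrac34K_z\E(W\mid X)\le\E(U\mid X)\le K_z\E(W\mid X),\qquad
 \E(U^2\mid X)\le11nh^{2s+d}\E(U\mid X).
\]
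For $\tau=\infty$ and $\alpha=1$, these bounds hold because $m_\tau=m_P$ and $\Lambda\le nh^{2s+d}$.

Let $\bar z$ be the projection of $z$ onto $[0,1]^d$, and let $\theta^\top\phi$ be the Taylor polynomial of $m_P$ of degree $k$ at $\bar z$. Then $\norm\theta\le C$, and $|\theta^\top\phi(x)-m_P(x)|\le C\norm{x-\bar z}^s\le C\norm{x-z}^s$ on the cube. Apply Lemma~\ref{lem:loo} and subtract $\E[U\{Y-m_\tau(X)\}^2]$ from both sides. The cross terms vanish because $\E[U\{Y-m_\tau(X)\}\mid X]=0$. Therefore
\[
 \E\int K_z(g_{z,\tau,\lambda}-m_P)^2dQ\le C\int K_z(x)\bigl(h^{2s}+\norm{x-z}^{2s}\bigr)dQ(x)+Ch^{2s+d}.
\]
For each $x$, the integral over $z\in\R^d$ of the integrand on the right is $Ch^{2s+d}$. The claim follows from Fubini's theorem.
\end{proof}

\section{A network with small risk}

\begin{proposition}\label{prop:approx}
Let Assumptions~2--4 and \eqref{eq:h} hold. If $d_k\ge C_1r_s^d$, $\WF\ge6$, $L\ge C\log\log(1/h)$, and $B\ge\sqrt{d_k}h^{-C}$, then some $f\in\Ff$ has $\Ex^{\mathrm{train}}(f)\le Ch^{2s}$.
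\end{proposition}

\begin{proof}
We construct programs with outputs $f_\xi$, indexed by $\xi=(\xi_0,\xi_1,\xi_2)\in[0,1]^d\times[1,2]\times[0,1]$. For uniformly distributed $\xi$, we show that
\begin{equation}\label{eq:goal}
 \E_\xi\,\Ex_P(f_\xi)\le Ch^{2s}\quad\text{for every task law }P.
\end{equation}
The programs have a bounded number of operations and at most $C_1r_s^d-2$ registers. They use a resolution $\varepsilon=h^{a_1}$ and the range $R=h^{-a_2}$, where first $a_1$ and then $a_2\ge s$ are chosen to be large constants. Averaging \eqref{eq:goal} over $\Pi^{\mathrm{train}}$ gives one $\xi$ with $\Ex^{\mathrm{train}}(f_\xi)\le Ch^{2s}$. Lemma~\ref{lem:simulate} then turns that program into the required network.

Context token $i$ starts with $(X_i,Y_i,1)$, the query token starts with $(x,0,1)$, and all other registers start at zero. Fix $P$, and let $x\sim Q$ be independent of the context. Write
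\[
 S_0=\sum_iW_i,\qquad \omega_i=W_i/S_0,\qquad F(\tau)=\sum_i(W_i\wedge\tau).
\]
Steps~2 and 3 are used only when $\alpha<1$.

\medskip\noindent\emph{Step 1: a good event.}
Divide $[0,1]^d$ into $\lceil1/h\rceil^d$ equal cubes, called cells. If $\alpha<1$, also let $t_i$ be the first coordinate of $X_i$, let $J=\lceil2B_p\rceil$, and let $I_l=((l-1)/J,l/J)$ for $l=1,\ldots,J$. Since $P\ll Q$, every $t_i$ lies in some $I_l$ almost surely. Let $\mathcal G$ be the event on which
\begin{enumerate}
\item[(G1)] $S_0\le nh^{-2s}$;
\item[(G2)] the context points in the cell of $x$ have total weight at least $nh^{2s+d}/2$;
\end{enumerate}
and, if $\alpha<1$,
\begin{enumerate}
\item[(G3)] $F(\tau_0/2)\ge n/2$ and $F(nh^s)\le2n$;
\item[(G4)] $\sum_iW_i\ind(t_i\notin I_l)\ge n/4$ for every $l$;
\item[(G5)] $n^{-1}\sum_iW_i\ind\{\dist(t_i,J^{-1}\mathbb Z)\le\varepsilon\}+n^{-2}\sum_{i\ne j}W_iW_j\ind(|t_i-t_j|\le\varepsilon)\le\varepsilon h^{-2s}$.
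\end{enumerate}
This event does not depend on $\xi$. We claim that $\Pp(\mathcal G^c)\le Ch^{2s}$.

Markov's inequality handles (G1). It also handles (G5), whose left side has mean at most $C\varepsilon$ by Assumption~3. For a set $A$ of covariate values, \eqref{eq:trunc} shows that $\sum_i\{W_i\wedge(\tau_0/2)\}\ind(X_i\in A)$ has mean at least $3nQ(A)/4$ and variance at most $n^2h^{2s+d}Q(A)$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
 \Pp\Bigl[\sum_i\{W_i\wedge(\tau_0/2)\}\ind(X_i\in A)<nQ(A)/2\Bigr]\le\frac{16h^{2s+d}}{Q(A)} .
\end{equation}
This handles the first part of (G3), and it handles (G4) because the set involved has $Q$-mass at least $1/2$. For the second part of (G3), $F(nh^s)$ has mean at most $n$ and variance at most $2n^2h^{2s}$. For (G2), a cell with $Q(A)<h^{2s+d}$ contributes at most $h^{2s+d}$ to the failure probability. By \eqref{eq:cheb}, any other cell contributes at most $16h^{2s+d}$. There are at most $(2/h)^d$ cells, which proves the claim. In Steps~2--4, all estimates are on $\mathcal G$.

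\medskip\noindent\emph{Step 2: recovering the weights.}
Let $b_l(t)=\dist(t,\R\setminus I_l)$ and $e_l(t)=\{1-b_l(t)/\varepsilon\}_+$. Both are computed by operations (i) and (ii). Put
\[
 k_{lij}=\exp\{-\varepsilon^{-4}b_l(t_i)(t_i-t_j)^2\}.
\]
The exponent is bilinear in $b_l(t_i)(1,t_i,t_i^2)$ and $(t_j^2,t_j,1)$. Two attention operations therefore give token $j$ the numbers
\[
 \bar e_l=\sum_i\omega_ie_l(t_i)\quad\text{and}\quad o_{lj}=N_{lj}/Z_{lj},
\]
where $N_{lj}=\sum_i\omega_ik_{lij}e_l(t_i)$ and $Z_{lj}=\sum_i\omega_ik_{lij}$. Looping over $l$ and reusing registers, the program computes
\[
 \hat\omega_j=\sum_{l=1}^J(\bar e_l/o_{lj}-\bar e_l).
\]
To bound the error for a context token $j$, let $v_l=\sum_i\omega_i\ind(t_i\notin I_l)$, which is at least $h^{2s}/4$ by (G1) and (G4). Let
\[
 \beta_j=\varepsilon+\sum_i\omega_i\ind\{\dist(t_i,J^{-1}\mathbb Z)\le\varepsilon\}+\sum_{i\ne j}\omega_i\ind(|t_i-t_j|\le\varepsilon).
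\]
If $t_i\notin I_l$, then $k_{lij}=e_l(t_i)=1$. If $b_l(t_i)>\varepsilon$, then $e_l(t_i)=0$. If moreover $|t_i-t_j|>\varepsilon$, then $k_{lij}\le e^{-1/\varepsilon}\le\varepsilon$. Finally, $k_{ljj}=1$. It follows that the three numbers
\[
 \bar e_l,\qquad N_{lj},\qquad Z_{lj}-\omega_j\ind(t_j\in I_l)
\]
all lie in $[v_l,v_l+\beta_j]$. Since $N_{lj}\le Z_{lj}\le1$, we have $o_{lj}\in[v_l,1]$, so the clamp in operation (iii) is inactive and $0\le\hat\omega_j\le4Jh^{-2s}$. Also $|\bar e_l/o_{lj}-Z_{lj}|\le\beta_j/v_l$. Summing over $l$ gives $|\hat\omega_j-\omega_j|\le Ch^{-2s}\beta_j$. By (G5) and $S_0\ge n/2$,
\begin{equation}\label{eq:read}
 \sum_j\omega_j|\hat\omega_j-\omega_j|\le C\varepsilon h^{-4s}.
\end{equation}

\medskip\noindent\emph{Step 3: truncating the weights.}
The truncation level should be close to $nh^{s+d}$, but $S_0$ may be much larger than $n$. We therefore iterate $S_{r+1}=F(h^{s+d}S_r)$. By (G3) and induction, $S_r\ge n/2$ for all $r$. The function $F$ is nondecreasing and concave with $F(0)=0$, so $F(\tau)\le F(nh^s)\max\{1,\tau/(nh^s)\}$. Hence
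\[
 S_{r+1}\le\max(2n,2h^dS_r)\le\max(2n,h^{d/2}S_r).
\]
By (G1), $S_{r_*}\le2n$ for $r_*=\lceil4s/d\rceil$. Thus
\begin{equation}\label{eq:tau}
 \tau=\xi_1h^{s+d}S_{r_*}\in[\tau_0/2,4\tau_0].
\end{equation}

Let $\mu(\omega,t)=t/\max(\omega,t)$ and $\varsigma_r=S_r/S_0\in[h^{2s}/2,1]$. Then $\varsigma_0=1$,
\[
 \varsigma_{r+1}=\sum_i\omega_i\,\mu(\omega_i,h^{s+d}\varsigma_r),\qquad
 W_i\wedge\tau=W_i\mu_i,\quad\text{where }\mu_i=\mu(\omega_i,\xi_1h^{s+d}\varsigma_{r_*}).
\]
The program evaluates these formulas with $\hat\omega_i$ as the first argument of $\mu$. The outer averages are attention operations with zero logits. Call the results $\hat\varsigma_r$ and $\hat\mu_i$.

On $\{t\ge t_0\}$, the function $\mu$ takes values in $[0,1]$ and is $t_0^{-1}$-Lipschitz in each argument. As long as $\hat\varsigma_r\ge h^{2s}/4$, the clamp is inactive and
\[
 |\hat\varsigma_{r+1}-\varsigma_{r+1}|\le4h^{-3s-d}\Bigl(\sum_i\omega_i|\hat\omega_i-\omega_i|+|\hat\varsigma_r-\varsigma_r|\Bigr).
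\]
For large $a_1$, induction and \eqref{eq:read} show that $\hat\varsigma_r\ge h^{2s}/4$ for all $r\le r_*$. One more use of the Lipschitz bound gives
\begin{equation}\label{eq:mult}
 \hat\mu_i\in[0,1],\qquad \sum_i\omega_i|\hat\mu_i-\mu_i|\le\varepsilon h^{-C},
\end{equation}
with $C$ independent of $a_1$. If $\alpha=1$, we simply set $\tau=\infty$ and $\hat\mu_i=\mu_i=1$.

\medskip\noindent\emph{Step 4: the local fit.}
Let $z=x+h\xi_0$ and $Z=\sum_iW_iK_z(X_i)$. Since $K_z\ge e^{-4d}$ on the cell of $x$, (G1) and (G2) give
\begin{equation}\label{eq:Z}
 nh^{2s+d+1}\le Z\le nh^{-2s}.
\end{equation}
Apply attention with logits $(2X_i^\top z-\norm{X_i}^2)/h^2$ at the query token. As values, use $\hat\mu_iX_i^\nu$ for $|\nu|\le2k$ and $\hat\mu_iY_iX_i^\nu$ for $|\nu|\le k$. This takes $O_d(r_s^d)$ registers. The query token receives all entries of
\[
 \hat G=Z^{-1}\sum_iW_i\hat\mu_iK_z(X_i)\phi_i\phi_i^\top,\qquad
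 \hat b=Z^{-1}\sum_iW_i\hat\mu_iK_z(X_i)\phi_iY_i .
\]
With $\eta=h^{4s+d+\xi_2}$, define $f_\xi=\clip\{\phi(x)^\top(\hat G+\eta I)^{-1}\hat b\}$. By Cramer's rule, the expression inside the clip is a ratio of polynomials whose denominator lies in $[\eta^p,(p+1)^p]$. It is therefore computed by operations (i) and (iii), and the clipping is done by the output layer.

Replacing $\hat\mu_i$ by $\mu_i$ turns $f_\xi$ into $g_{z,\tau,\lambda}(x)$ with $\lambda=\eta Z$. By \eqref{eq:mult} and \eqref{eq:Z}, this replacement changes the entries of $\hat G$ and $\hat b$ by at most $\varepsilon h^{-C}$. These entries are bounded by one, and both regularized matrices have eigenvalues at least $\eta$. So, for large $a_1$,
\begin{equation}\label{eq:close}
 |f_\xi-g_{z,\tau,\lambda}(x)|\le C\eta^{-2}\varepsilon h^{-C}\le h^s .
\end{equation}

\medskip\noindent\emph{Step 5: averaging over $\xi$.}
The parameters $z,\tau,\lambda$ depend on the data, whereas Lemma~\ref{lem:local} concerns fixed parameters. Averaging removes this dependence. Write $\lambda=nh^a$, so that
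\[
 a=4s+d+\xi_2+\frac{\log(Z/n)}{\log h}\in\mathcal A=[2s+d,\ 6s+2d+2]
\]
by \eqref{eq:Z}. Fix the context and $x$ in $\mathcal G$. Then $z$ is uniform on $x+[0,h]^d$, so its density is at most $e^dh^{-d}K_z(x)\ind(z\in\mathcal Z)$. By \eqref{eq:tau}, $\tau$ is independent of $z$ and has density at most $2/\tau_0$. Given $(z,\tau)$, the exponent $a$ has density at most one. Hence
\begin{multline*}
 \ind_{\mathcal G}\,\E_\xi\{g_{z,\tau,\lambda}(x)-m_P(x)\}^2\\
 \le\frac{2e^d}{\tau_0h^d}\int_{\mathcal A}\int_{\tau_0/2}^{4\tau_0}\int_{\mathcal Z}K_z(x)\{g_{z,\tau,nh^a}(x)-m_P(x)\}^2\,dz\,d\tau\,da .
\end{multline*}
For $\alpha=1$, omit the factor $2/\tau_0$ and the integral over $\tau$. The ranges of integration are now deterministic, and Lemma~\ref{lem:local} bounds the expectation of the right side by $Ch^{2s}$. Off $\mathcal G$, the squared error is at most $4$. Together with \eqref{eq:close} and Step~1, this proves \eqref{eq:goal}.
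\end{proof}

\section{The normalized loss}

In this section and the next, $(X_j,Y_j,W_j)_{j=1}^m$ are the queries of a task, $S=\sum_jW_j$, and $\omega_j=W_j/S$. We regard the law $P$ as part of the task. With $\Delta_j=f(\Dd_n,X_j)-m_P(X_j)$, define
\begin{equation}\label{eq:dg}
 D_f=\sum_j\omega_j\Delta_j^2,\qquad
 \Gamma_f=D_f-2\sum_j\omega_j\Delta_j\{Y_j-m_P(X_j)\}.
\end{equation}
Thus $\Gamma_f$ is the loss of $f$ on the task minus the loss of $m_P$. Let $\mathsf P$ denote expectation over one pretraining task, and let $\mathsf P_M$ denote the average over the $M$ tasks.

\begin{lemma}\label{lem:query}
Let Assumption~2 hold and $\zeta=(\Lambda/m)^\alpha\le1/2$. For every $f$ with $|f|\le1$,
\begin{gather*}
 \tfrac12\Ex^{\mathrm{train}}(f)\le\mathsf PD_f\le4\Ex^{\mathrm{train}}(f)+C\zeta^2,\\
 |\mathsf P\Gamma_f-\mathsf PD_f|\le\tfrac12\mathsf PD_f+C\zeta^2 .
\end{gather*}
\end{lemma}

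\begin{proof}
It suffices to argue conditionally on $P$ and the context. Note that $m\ge2$, and let $S'=S-W_1$. Symmetry and Jensen's inequality in $S'$ give
\begin{equation}\label{eq:jensen}
 \E D_f=\E\frac{mW_1\Delta_1^2}{W_1+S'}\ge\E_Q\frac{m\Delta^2}{W+m}\ge\E_Q\Delta^2-\E_Q\{\Delta^2(W/m)^\alpha\}.
\end{equation}
Assumption~2 says that $\E_Q\{(W/m)^\alpha\mid X\}\le\zeta$. This proves the lower bound.

Next, $e^{-x}\le1-x+x^{1+\alpha}$ for $x\ge0$. With $t=4^{-1/\alpha}/\Lambda$, this gives $\E e^{-tW}\le e^{-3t/4}$. A sum of $j$ independent weights is therefore at most $j/2$ with probability at most $e^{-jt/4}$. For the event $\mathcal B=\{S'\ge m/4\}$, it follows that $\Pp(\mathcal B^c)$ and $\Pp(S<m/2)$ are at most $e^{-cm/\Lambda}\le C\zeta^2$. Splitting according to whether $W_1<m/4$, and using symmetry for the first part, we get
\[
 m\E(\omega_1\ind_{\mathcal B^c})\le\Pp(S<m/2)+m\Pp(W_1\ge m/4)\Pp(\mathcal B^c)\le C\zeta^2 .
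\]
Let $r(w)=m\E\{\ind_{\mathcal B}/(w+S')\}$. For every function $\psi$ with $|\psi|\le4$, we conclude that
\begin{equation}\label{eq:tilt}
 \Bigl|\E\sum_j\omega_j\psi(X_j,Y_j)-\E_Q\{r(W)\psi(X,Y)\}\Bigr|\le C\zeta^2 .
\end{equation}
Since $r\le4$, the choice $\psi=\Delta^2$ proves the upper bound on $\mathsf PD_f$. Moreover,
\[
 0\le r(0)-r(w)=\E\Bigl(\ind_{\mathcal B}\,\frac m{S'}\,\frac w{w+S'}\Bigr)\le4\min(1,4w/m)\le16(w/m)^\alpha .
\]
The function $\psi=\Delta\{Y-m_P(X)\}$ has mean zero under $Q$, so in \eqref{eq:tilt} we may replace $r(W)$ by $r(W)-r(0)$. This gives
\begin{equation}\label{eq:cross}
 |\E\Gamma_f-\E D_f|\le64\,\E_Q\{|\Delta|(W/m)^\alpha\}+C\zeta^2 .
\end{equation}
The first term is at most $64\zeta\E_Q|\Delta|\le\frac14\E_Q\Delta^2+C\zeta^2\le\frac12\E D_f+C\zeta^2$.
\end{proof}

\section{The pretraining error}

Let $H$ be the supremum, over finitely supported probability measures $\mu$ on inputs $(\Dd_n,x)$, of the logarithm of the $L_1(\mu)$ covering number of $\Ff$ at radius $1/M$.

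\begin{lemma}\label{lem:entropy}
For $1\le B\le\infty$, we have $H\le C\Cc$.
\end{lemma}

\begin{proof}
The number of parameters is $N\le CL\DF\bar d^{\,2}$. For finite $B$, we use the stability of normalized attention, as do \citet{furuya2026}. Let $b=(2B\bar d)^{C\DF}$. Attention forms convex combinations and $|\sigma(t)|\le|t|$, so all tokens are bounded by $b^{L+1}$. On this region, the softmax bound in the proof of Lemma~\ref{lem:simulate} shows that each block is $b^{CL}$-Lipschitz in its tokens and parameters. The output is thus $b^{CL^2}$-Lipschitz in the parameters, uniformly over inputs. A grid on $[-B,B]^N$ gives $H\le CN(L^2\log b+\log M)$, which yields the first bound in $\Cc$.

For the second bound we use two published results. Recall that a Pfaffian chain is a sequence of analytic functions in which every partial derivative of a member is a polynomial in the variables, that member, and the earlier members.
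\begin{itemize}
\item Suppose that a function of the input and of $N$ real parameters is a polynomial in these variables and in a Pfaffian chain of length $q\ge1$, and that all polynomials involved have degree at most $\Delta\ge2$. Then the resulting class has pseudo-dimension $O\{N^2q^2+Nq\log(N\Delta)\}$ \citep{karpinski1997}; see also \citet{balcan2024}.
\item A $[-1,1]$-valued class of pseudo-dimension $V$ has $L_1(\mu)$ covering number at most $e(V+1)(4e/\epsilon)^V$ at radius $\epsilon\le1$, for every $\mu$ \citep{haussler1995}.
\end{itemize}
Treat the $\log W_i$ as inputs. For each block, list the $n(n+1)$ weighted exponentials in \eqref{eq:attention}, the reciprocals of the $n+1$ denominators, and the values of $\Phi'$ and $\Phi$ at every neuron of every token. This is a Pfaffian chain on the whole space, of length $q\le3L\DF\bar d(n+1)^2$, and the unclipped output is a polynomial in the variables and the chain. Each layer multiplies the degrees by at most an absolute constant, so $\log\Delta\le CL\DF$. Clipping does not increase the pseudo-dimension. Hence $V\le CL^4\DF^4\bar d^{\,6}(n+1)^4$, and $H\le C(V+1)\log(2M)$.
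\end{proof}

The next lemma uses offset symmetrization \citep{liang2015}. Its proof uses no property of $m_P$ in \eqref{eq:dg} other than $|m_P|\le1$.

\begin{lemma}\label{lem:erm}
Suppose that $|\mathsf P\Gamma_f-\mathsf PD_f|\le\frac12\mathsf PD_f+b$ for all $f\in\Ff$. With probability at least $1-\delta$,
\[
 \mathsf PD_{\widehat f_M}\le C\Bigl\{\inf_{f\in\Ff}\mathsf PD_f+b+\frac{H+\log(2/\delta)}M+\Eopt\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S=\{\pm\Gamma_f,\pm D_f:f\in\Ff\}$. These functions are bounded by $4$, and the Cauchy--Schwarz inequality gives $\Gamma_f^2\le16D_f$. Also $D_f^2\le4D_f$. With $a=1/256$, put
\[
 \Xi=\sup_{g\in\mathcal S}\{(\mathsf P-\mathsf P_M)g-a(\mathsf P+\mathsf P_M)g^2\}.
\]
The supremum is measurable because networks are continuous in their parameters. Let $T_t'$ be independent copies of the tasks $T_t$, and let $\epsilon_t$ be independent random signs. Jensen's inequality and symmetry give
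\[
 \E e^{aM\Xi}\le\E\sup_{g\in\mathcal S}\exp\sum_{t=1}^M\bigl[a\epsilon_t\{g(T_t')-g(T_t)\}-a^2\{g(T_t')^2+g(T_t)^2\}\bigr].
\]
For fixed $g$ and fixed tasks, the exponential has mean at most one over the signs, since $\cosh x\le e^{x^2/2}$. Let $\mu$ give mass $\omega_j/(2M)$ to the $j$th query of each of the $2M$ tasks, paired with its context. On one task, replacing $f$ by $f'$ changes $\Gamma_f$ and $D_f$ by at most $4\sum_j\omega_j|f-f'|(\Dd_n,X_j)$. So if $\norm{f-f'}_{L_1(\mu)}\le1/M$, the exponent changes by at most an absolute constant. Summing over a cover gives $\E e^{aM\Xi}\le Ce^H$.

By Markov's inequality, $\Xi\le\epsilon:=C\{H+\log(2/\delta)\}/M$ with probability at least $1-\delta$. On this event,
\[
 |(\mathsf P-\mathsf P_M)g|\le\tfrac1{16}(\mathsf P+\mathsf P_M)D_f+\epsilon\quad\text{for all }f\in\Ff\text{ and }g\in\{\Gamma_f,D_f\}.
\]
Taking $g=D_f$ gives $\mathsf P_MD_f\le2\mathsf PD_f+2\epsilon$. Taking $g=\Gamma_f$ and using the hypothesis then gives
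\[
 \tfrac14\mathsf PD_f-b-2\epsilon\le\mathsf P_M\Gamma_f\le2\mathsf PD_f+b+2\epsilon .
\]
The lemma follows because $\mathsf P_M\Gamma_{\widehat f_M}\le\mathsf P_M\Gamma_f+\Eopt$ for every $f\in\Ff$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta=(\Lambda/m)^\alpha$ and
\[
 h=\max\bigl\{(\Lambda/n)^{1/(s+d+s/\alpha)},\ \exp(-e^{L/C})\bigr\},
\]
with $C$ from Proposition~\ref{prop:approx}. We claim that, with probability at least $1-\delta$,
\[
 \Ex^{\mathrm{train}}(\widehat f_M)\le C'\Bigl\{h^{2s}+\zeta^2+\frac{\Cc+\log(2/\delta)}M+\Eopt\Bigr\}.
\]
If $h>h_0$ or $\zeta>1/2$, this holds because the risk is at most $4$. Otherwise \eqref{eq:h} holds, $L\ge C\log\log(1/h)$, and $h\ge1/n$. Proposition~\ref{prop:approx} therefore gives $f\in\Ff$ with $\Ex^{\mathrm{train}}(f)\le Ch^{2s}$, and Lemmas~\ref{lem:query}, \ref{lem:entropy}, and \ref{lem:erm} prove the claim. Finally, $\exp(-2se^{L/C})\le e^{1/(8s)}\exp(-e^{L/(2C)})$, and Assumption~5 gives $\Ex^{\mathrm{eval}}\le\kappa\Ex^{\mathrm{train}}$.
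\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $1/n\le\rho_n\le1$. The second term of \eqref{eq:main} is at most $1/(n+2)$, and the fourth is at most $\rho_n$. The function $\log(eM)/M$ decreases on $[1,\infty)$, and both thresholds for $M$ are polynomially bounded in $n$. Hence $\Cc/M\le C\rho_n$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Use the program for $\alpha=1$, with $\Lambda\le nh^{2s+d}$. The proof of Theorem~\ref{thm:main} then uses Assumption~2 in three places: in (G2), in the bound on $\E(U_0\gamma_0)$ within Lemma~\ref{lem:local}, and in Lemma~\ref{lem:query}. We treat them in turn.

For a cell $A$, let the vector $\psi_A$ be an orthonormal basis in $L_2(Q|_A)$ of the polynomials of degree at most $k$. The side of $A$ lies in $[h/2,h]$. Scaling and the lower bound on the density give
\[
 \norm{\psi_A(x)}^2\le Ch^{-d}\{1+\dist(x,A)/h\}^{2k}.
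\]
Let $\mathcal B_A$ be the event that $n^{-1}\sum_iW_i\ind(X_i\in A)\psi_A(X_i)\psi_A(X_i)^\top$ has an eigenvalue below $1/2$. This matrix has mean $I$. Chebyshev's inequality in the Frobenius norm gives $\Pp(\mathcal B_A)\le C\E\{W^2\ind(X\in A)\}/(nh^{2d})$. Therefore
\begin{equation}\label{eq:cells}
 \sum_Ah^d\,\Pp(\mathcal B_A)\le\frac{C\Lambda}{nh^d}\le Ch^{2s}.
\end{equation}
Off $\mathcal B_A$, the context weight in $A$ is at least $nQ(A)/2$, as one sees from the constant polynomial. Since $ch^d\le Q(A)\le Ch^d$, (G2) fails with probability at most $Ch^{2s}$.

Next, fix $z\in\mathcal Z$ and let $A$ be the cell containing $\bar z$. Then $K_z\ge e^{-4d}$ on $A$, and $\dist(x,A)\le\norm{x-z}$ for $x$ in the cube. Off $\mathcal B_A$,
\[
 \ell_0=\sup_{\theta\ne0}\frac{(\theta^\top\phi_0)^2}{\theta^\top G_0\theta}\le\frac{C\norm{\psi_A(X_0)}^2}n,
 \qquad\text{so}\qquad K_z(X_0)\ell_0\le\frac C{nh^d}.
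\]
Using $\gamma_0\le\min(1,U_0\ell_0)$ and $\E U_0=\int K_z\,dQ\le Ch^d$, we obtain
\[
 \E(U_0\gamma_0)\le\frac{C\E\{W^2K_z(X)\}}{nh^d}+Ch^d\,\Pp(\mathcal B_A).
\]
The centers that correspond to one cell have volume at most $(2h)^d$. By \eqref{eq:cells}, the integral of the right side over $\mathcal Z$ is at most $C\Lambda/n\le Ch^{2s+d}$. Thus Lemma~\ref{lem:local} holds for $\tau=\infty$.

Finally, the derivations of \eqref{eq:jensen}, \eqref{eq:tilt}, and \eqref{eq:cross} use only $\E W^2\le\Lambda$. Since $|\Delta|\le2$ and $\E_Q(W/m)\le\Lambda/m$, they give all three inequalities of Lemma~\ref{lem:query} with an additive error $C\Lambda/m$. The rest of the proof is unchanged.
\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use laws with two weight values. Given $0<\pi\le q<1$, call an observation heavy with probability $\pi$, independently of $X$. Give it the weight $q/\pi$ if it is heavy and $(1-q)/(1-\pi)\le1$ otherwise. Then $\E(W\mid X)=1$ and $\E(W^{1+\alpha}\mid X)\le1+q(q/\pi)^\alpha$. Since $\Lambda\ge2$, Assumption~2 holds whenever
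\begin{equation}\label{eq:two}
 q(q/\pi)^\alpha\le c_0\Lambda^\alpha,\qquad\text{where }c_0=1-2^{-\alpha}\le1/2 .
\end{equation}

\emph{Part (a).} Let $X$ be uniform, and set
\[
 h=1/\lceil(n/\Lambda)^{1/(s+d+s/\alpha)}\rceil,\qquad q=c_1h^s,\qquad \pi=(q/\Lambda)(q/c_0)^{1/\alpha}.
\]
Then \eqref{eq:two} holds. For small $c_1$, we also have $\pi\le q$ and $n\pi h^d\le1/2$.

Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Divide the cube into cells $A=x_A+[0,h]^d$, and let $\Pi$ draw an independent uniform sign $\epsilon_A$ for each cell. A heavy observation in $A$ has $Y\in\{-1,1\}$ with conditional mean $\epsilon_A\psi\{(X-x_A)/h\}$. All other observations have $Y=0$. Then $m_P(x)=q\epsilon_A\psi\{(x-x_A)/h\}$ on $A$, which satisfies Assumption~4 for small $c_1$.

With probability at least $1/2$, the context has no heavy observation in $A$. In that case $\epsilon_A$ is still uniform given the context. Summing over cells, every predictor has risk at least $\frac12q^2\int\psi^2\ge c\rho_n$.

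\emph{Part (b).} Let $X$ be uniform and independent of $(Y,W)$, so that $m_P$ is constant. Let $\mu=\E\sum_{j=1}^m\omega_jY_j$, and define $D_f$ and $\Gamma_f$ as in \eqref{eq:dg} with $\mu$ in place of $m_P$. Each $f(\Dd_n,X_j)$ is independent of the responses and weights of the queries. Hence
\[
 \mathsf P\Gamma_f=\mathsf PD_f=\E\{f(\Dd_n,X)-\mu\}^2 .
\]
The constant $\mu$ belongs to $\Ff$. Apply Lemmas~\ref{lem:entropy} and \ref{lem:erm} with $b=0$, and use $(f-m_P)^2\ge\frac12(m_P-\mu)^2-(f-\mu)^2$. With probability at least $1-\delta$,
\[
 \Ex^{\mathrm{eval}}(\widehat f_M)\ge\tfrac12(m_P-\mu)^2-C\Bigl\{\frac{\Cc+\log(2/\delta)}M+\Eopt\Bigr\}.
\]

For the first statement, take $q=c_0\{\Lambda/(2m)\}^\alpha$ and $\pi=q/(2m)$, which satisfy \eqref{eq:two}. Let $Y$ be the indicator that the observation is heavy. Then $m_P=q$. On the other hand, $\mu$ is at most the probability that some query is heavy, so $\mu\le m\pi=q/2$.

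For the second statement, let $Y$ be a fair Bernoulli variable and $W=1+Y$, before rescaling the weights. Put $\varphi(t)=2t/(1+t)$. Then $m_P=\varphi(1/2)$ and $\mu=\E\varphi(\bar Y)$, where $\bar Y$ is the mean of $m$ responses. Since $\varphi''\le-1/2$ on $[0,1]$, we get $m_P-\mu\ge\operatorname{Var}(\bar Y)/4=1/(16m)$.

\emph{Part (c).} Let $X=0$ and $Y\in\{0,1\}$. By induction over blocks, context tokens with equal responses remain equal, and \eqref{eq:attention} depends on the context only through $\hat q=\sum_iW_iY_i/\sum_iW_i$. The output of a network is therefore a function $f(\hat q)$.

Let $K$ have the binomial distribution with parameters $n$ and $1/2$, conditioned on $[n/4,3n/4]$. For $n\ge8$, the conditioning event has probability at least $1/2$ by Chebyshev's inequality. With probability $1/2$, let $\Pi$ choose the task with $W=1$ and $Y$ a fair Bernoulli variable. Its target is $1/2$, and on an event of probability at least $1/2$, the conditional law of $\hat q$ is that of $K/n$.

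Otherwise, let $\Pi$ draw $K$ and choose the two-weight law in which $Y$ indicates a heavy observation and
\[
 \pi=\frac{c_0}{9n}\Bigl(\frac\Lambda n\Bigr)^\alpha,\qquad
 q=\frac{\pi r}{1-\pi+\pi r},\qquad r=\frac{(n-1)K}{n-K}\in[1,3n].
\]
Here $r$ is the ratio of the two weights. We have $\pi\le q\le3n\pi\le1/6$, and \eqref{eq:two} holds. The target is $q$. Independently of $K$, the context contains exactly one heavy observation with probability $n\pi(1-\pi)^{n-1}\ge n\pi/2$. In that case $\hat q=r/(r+n-1)=K/n$. Consequently,
\[
 \Ex^{\mathrm{eval}}(f)\ge\frac{n\pi}4\,\E\bigl[\{f(K/n)-\tfrac12\}^2+\{f(K/n)-q\}^2\bigr]\ge\frac{n\pi}{72}\ge c\Bigl(\frac\Lambda n\Bigr)^\alpha .\qedhere
\]
\end{proof}

\end{document}
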